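\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\PoA}{\texttt{PoA}}
\newcommand{\C}{\mathcal{C}}

\title{Ex-Ante Signaling Beats the Price of Anarchy:\\ The Exact Approximation Threshold in Non-Atomic Routing with Polynomial Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Bayesian routing game, revealing the state of nature approximates optimal public, private and ex-ante private signaling within the price of anarchy (\PoA). For public signaling with affine costs, improving on this guarantee is known to be NP-hard. We show that for ex-ante private signaling it can be improved, and we determine by exactly how much.

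We consider non-atomic routing on directed multi-commodity networks, with an explicitly listed prior and with costs that are polynomials of fixed degree $p$ with non-negative coefficients. We define a constant $\rho_p$, the \emph{opt-out ratio}. For every $\epsilon>0$, the optimal ex-ante private scheme can be approximated within $\rho_p+\epsilon$ in polynomial time, and approximating its cost within $\rho_p-\epsilon$ is NP-hard even with two states. For affine costs $\rho_1=1.1751\ldots$, whereas the \PoA{} is $4/3$. The opt-out ratio is strictly below the \PoA{} for every $p\ge1$, and is asymptotically one half of it as $p\to\infty$.
\end{abstract}

\section{Introduction}

Selfish drivers create more congestion than necessary. A navigation service that knows the state of the roads can remove some of this congestion by choosing what to tell them \cite{DKM}. Nachbar and Xu \cite{NX} measure this ability by the \emph{power of signaling} (\texttt{PoS}), the ratio between the best costs attainable by two classes of signaling schemes. They compare full information (\texttt{FI}) with public (\texttt{Pub}), private (\texttt{Pri}) and ex-ante private (\texttt{exP}) signaling. Each ratio is at most the price of anarchy, and each bound is tight in non-atomic routing.

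One consequence is that \texttt{FI} is a \PoA-approximation for all three design problems. Nachbar and Xu ask whether a stronger benchmark, such as the better of full and no information, has a smaller ratio. They also point to an obstacle: for public signaling with affine costs, any guarantee below the \PoA{} of $4/3$ is NP-hard \cite{BCKS}. This leaves open whether the \PoA{} is also a computational barrier for their most powerful class. In that class a driver only decides whether to adopt the service, and follows its route if she does \cite{Xu,CCG}. \emph{How close can an efficiently computable scheme come to the optimal ex-ante private scheme?}

To our knowledge, the \PoA{} was the best guarantee known for this problem on general non-atomic networks. The closest algorithmic work, by Castiglioni et al.\ \cite{CCMG}, concerns \emph{atomic} games with affine costs. There, exact ex-ante optimization is polynomial for symmetric players and NP-hard otherwise. Other work treats atomic singleton games \cite{ZNX}, public signals on restricted networks \cite{GHKK}, optimization methods for private signals \cite{ZS}, and conditions under which private signals are socially optimal \cite{ACC}.

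\vspace{3mm}
\noindent{\bf The Opt-Out Ratio.} The answer is governed by a variant of the \PoA. Suppose that a group of players is willing to follow a plan under which edge loads fluctuate. Suppose also that, once the group has left the plan and the fluctuations are gone, it does not wish to return. The opt-out ratio $\rho_p$ is the largest factor by which this change can raise the total cost, when costs are degree-$p$ polynomials with non-negative coefficients. Its definition involves no network and no signals.

\vspace{3mm}
\noindent{\bf Characterization of the Approximation Threshold.} For such costs, on directed multi-commodity networks with an explicit prior, we prove that $\rho_p$ is the exact approximation threshold of ex-ante private signaling, unless $\mathrm{P}=\mathrm{NP}$ (Theorem \ref{thm:main}). We then show that $\rho_1=1.1751\ldots$, that $\rho_p$ is strictly smaller than the \PoA{} for all $p\geq 1$, and that the ratio of the two tends to $1/2$ (Theorem \ref{thm:value}). For affine costs, ex-ante signaling is therefore strictly easier to approximate than public signaling, unless $\mathrm{P}=\mathrm{NP}$.

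The algorithm solves a linear program in which each edge has its own load distribution, as in the configuration programs of \cite{MS,PG}. These distributions need not come from any signaling scheme. We keep only the mean flows, offer them to the players as an optional plan, and recommend the resulting equilibrium.

The hardness proof turns any example on which this rounding loses a given factor into a reduction with nearly the same gap. It uses Feige's multi-prover system and a variant of his partition systems \cite{Feige}, an idea that also underlies the hardness of atomic congestion minimization \cite{PG}. In our setting the social optimum is a convex program, so all of the hardness must come from obedience. To obtain a network we route players along straight lines, a standard way to make routes unique (see, e.g., \cite{Hesse}).

\section{Preliminaries}

\subsection{Bayesian Non-Atomic Routing Games}

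The game is played on a directed graph with edge set $E$. Commodity $i$ is a continuum of players of mass $d_i>0$, each of whom chooses a simple path from $s_i$ to $t_i$. A flow $f$ puts mass $f^i_e$ of commodity $i$ on edge $e$, and $f_e=\sum_i f^i_e$ is the \emph{load} of $e$. The state $\theta$ is drawn from a full-support prior $\lambda$ on an explicitly listed finite set. In state $\theta$, edge $e$ has cost function $c^\theta_e\in\C_p$. Here $\C_p$ is the set of polynomials of degree at most $p$ with non-negative coefficients, and $p\ge1$ is fixed. All input numbers are rational.

The total cost of a flow is $\sum_e f_ec_e^\theta(f_e)$. The worst price of anarchy over $\C_p$ is \cite{RT,R03}
\[
\PoA_p=\Big(1-\max_{u\ge0}\,(u-u^{p+1})\Big)^{-1}.
\]
In particular, $\PoA_1=4/3$ and $\PoA_p=(1+o(1))\,p/\ln p$.

\subsection{Signaling Schemes and Obedience}

An \emph{ex-ante private scheme} draws a flow $f$ from a distribution that depends on $\theta$, and assigns its paths uniformly at random within each commodity. It must be \emph{obedient}: no player gains by opting out and taking a fixed path. That is,
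\begin{equation}\label{eq:ob}
\Ex\sum_e f^i_e\,c^\theta_e(f_e)\;\le\; d_i\,\Ex\sum_{e\in P}c^\theta_e(f_e)\qquad\text{for all $i$ and all $s_i$--$t_i$ paths $P$}.
\end{equation}
The cost of a scheme is the expected total cost of its flow. Let $V$ be the infimum of this cost over all ex-ante private schemes. Equilibria of public and private schemes satisfy \eqref{eq:ob}, so their costs are at least $V$. A scheme is \emph{independent} if $f$ is a function of $\theta$. Such a scheme can draw each player's path independently given the state.

\begin{remark}\label{rem:output}
For $p\ge2$, every obedient flow may be irrational, even with one state. We therefore specify our scheme in the same way as \texttt{FI}: its flows solve an explicit convex program with rational data. In polynomial time this program can be solved exactly for $p=1$, and to any desired accuracy for $p\geq 2$.
\end{remark}

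\section{The Opt-Out Ratio}

\begin{definition}[Opt-out ratio]
A \emph{link} is a tuple $(c,F,X,y,z)$. Here $c\in\C_p$, the random variables $F$ and $X$ are finitely supported with $0\le X\le F$, and $y,z$ are numbers with $y\ge0$ and $0\le z\le \Ex[F-X]$. Write $f=\Ex F$, $x=\Ex X$, $g=y+z$, and
\[
A=g\,c(g),\qquad B=\Ex[F\,c(F)],\qquad O=\Ex[(X-y)\,c(F)],\qquad I=(y-x)\,c(g).
\]
A \emph{gadget} is a finite list of links, and its $A,B,O,I$ are the sums over its links. It is \emph{admissible} if $O\le0$ and $I\le0$. The \emph{opt-out ratio} $\rho_p$ is the least $\rho$ such that $A\le\rho B$ for every admissible gadget.
\end{definition}

Think of $F$ as the load of an edge under a plan, and of $X$ as the part due to one group of players. By opting out, the group would put load $y$ on the edge, on top of a remaining load $z$. The condition $O\le0$ says that the group obeys the plan. The condition $I\le0$ says that it does not return after leaving. The total costs before and after it leaves are $B$ and $A$.

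All four quantities are linear in $c$. A linear inequality between them therefore needs to be checked only for the monomials $c(u)=u^k$. For $c=1$,
\begin{equation}\label{eq:const}
0\le A\le B+I\qquad\text{and}\qquad I+O=0 .
\end{equation}
For $1\le k\le p$,
\begin{align}
\PoA_p\,(B+I)-A={}&\PoA_p\,(B-f^{k+1})+\PoA_p\,(f-x-z)\,g^k\notag\\
&+\big[(\PoA_p-1)\,g^{k+1}+\PoA_p\,f\,(f^k-g^k)\big].\label{eq:dec}
\end{align}
The three terms are non-negative by Jensen's inequality, the bound on $z$, and the formula for $\PoA_p$, respectively. Hence $\rho_p\le\PoA_p$. This bound does not use $O\le0$, so any improvement on the \PoA{} comes from obedience.

The algorithm uses the first half of the next fact, and the hardness proof uses the second.

\begin{fact}\label{fact:dual}
There are constants $\alpha,\kappa\ge0$, depending only on $p$, such that every gadget satisfies
\[
A\le\rho_pB+\alpha I+\kappa O .
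\]
For every $\rho<\rho_p$ there is a gadget with rational data such that $O<0$, $I<0$ and $A>\rho B$.
\end{fact}
\begin{proof}
Let $c(u)=u$, let $F$ be uniform on $\{1,2\}$, and let $X=\mathbf 1[F=1]$, $y=2/5$, $z=1$. This link has $O<0$ and $I<0$. The vectors $(A,B,O,I)$ of gadgets form a convex cone, since we can concatenate lists and scale costs. The link is thus a Slater point for maximizing $A-\rho_pB$ over this cone subject to $O,I\le0$. The maximum is $0$, and Lagrange duality gives $\alpha$ and $\kappa$.

For the second claim, take an admissible gadget with $A>\rho B$. Append the link above with its cost multiplied by a small positive number. All three inequalities are now strict, so they survive a small perturbation to rational data.
\end{proof}

\section{The Approximation Threshold of Ex-Ante Signaling}

\begin{thm}\label{thm:main}
Fix $p\ge1$ and $\epsilon>0$. Consider Bayesian non-atomic routing games on directed multi-commodity networks, with an explicit prior and costs in $\C_p$.
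\begin{enumerate}
\item An independent ex-ante private scheme of cost at most $(\rho_p+\epsilon)V$ can be computed in polynomial time, in the sense of Remark \ref{rem:output}.
\item It is NP-hard to approximate $V$ within $\rho_p-\epsilon$. This holds even with two equally likely states that differ only on edges of constant cost. For $p=1$ it holds on acyclic networks.
\end{enumerate}
\end{thm}

In the notation of \cite{NX}, part 1 gives an efficient benchmark \texttt{ALG} with $\texttt{PoS(exP:ALG)}\le\rho_p+\epsilon$. We prove part 1 in the next subsection and part 2 in the two that follow.

\subsection{Proof of the Upper Bound}

If in every state each commodity has a path whose edges all have the zero cost function, we recommend these paths. Otherwise, in some state, every flow puts at least $\min_i d_i/|E|$ on some edge with a non-zero cost function. This gives a computable lower bound $0<V_0\le V$ of polynomial bit length.

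Fix a small rational $\eta>0$. The \emph{levels} are the numbers $(1+\eta)^{-j}\sum_id_i$ for $j=0,1,\dots$, down to the first level $\ell_0$ with
\[
\sum_{\theta,e}\lambda(\theta)\,\ell_0\,c_e^\theta(\ell_0)\le\eta V_0 .
\]
There are polynomially many levels. Let $\ell^-$ be the level below $\ell$, with $\ell_0^-=0$.

\vspace{3mm}
\noindent{\bf Step 1: A relaxation.} We use non-negative variables $w^\theta_e(\ell)$ and $x^{i,\theta}_e(\ell)$, and write
\[
f_e^{i,\theta}=\sum_\ell x_e^{i,\theta}(\ell),\qquad \tau_e=\sum_{\theta,\ell}\lambda(\theta)\,w_e^\theta(\ell)\,c_e^\theta(\ell).
\]
Let $\operatorname{dist}_i(\tau)$ be the distance from $s_i$ to $t_i$ under edge lengths $\tau$. Consider the program
\begin{align}
\text{minimize}\quad &\sum_{\theta,e,\ell}\lambda(\theta)\,w_e^\theta(\ell)\,\ell\,c_e^\theta(\ell)\notag\\
\text{subject to}\quad &\sum_\ell w_e^\theta(\ell)=1,\qquad \sum_ix_e^{i,\theta}(\ell)\le \ell\,w_e^\theta(\ell)&&\text{for all }\theta,e,\ell,\notag\\
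&f^{i,\theta}\text{ is an $s_i$--$t_i$ flow of value }d_i&&\text{for all }i,\theta,\notag\\
&\sum_{\theta,e,\ell}\lambda(\theta)\,x_e^{i,\theta}(\ell)\,c_e^\theta(\ell^-)\le d_i\operatorname{dist}_i(\tau)&&\text{for all }i.\label{eq:lpob}
\end{align}
Expressing distances by vertex potentials makes this a linear program of polynomial size. Let $L$ be its value.

Given any ex-ante private scheme, round each realized load $f_e$ up to a level $\bar f_e$. Set
\[
w_e^\theta(\ell)=\Pr[\bar f_e=\ell\mid\theta],\qquad x_e^{i,\theta}(\ell)=\Ex\big[f_e^i\,\mathbf 1[\bar f_e=\ell]\mid\theta\big].
\]
When $\bar f_e=\ell$ we have $\ell^-\le f_e\le\ell$, so \eqref{eq:ob} implies \eqref{eq:lpob}. The other constraints are immediate. Hence
\begin{equation}\label{eq:L}
L\le(1+\eta)^{p+1}V+\eta V .
\end{equation}

Compute an optimal solution. Remove the cycles of each $f^{i,\theta}$ by decreasing the variables $x^{i,\theta}$, which preserves feasibility and the objective. Each $f^{i,\theta}$ is now a flow on simple paths. We call these flows the \emph{plan}.

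\vspace{3mm}
\noindent{\bf Step 2: Letting players opt out.} For each commodity choose a fraction $\beta_i\in[0,1]$ and a state-independent $s_i$--$t_i$ flow $y^i$ of value $\beta_id_i$. Put
\[
g^{i,\theta}=(1-\beta_i)f^{i,\theta}+y^i,\qquad g^\theta=\sum_ig^{i,\theta}.
\]
Make these choices so as to minimize the convex potential \cite{BMW}
\[
\sum_{\theta,e}\lambda(\theta)\int_0^{g_e^\theta}c_e^\theta(u)\,du .
\]
We may again take each $y^i$ free of cycles. Our scheme recommends the flow $(g^{i,\theta})_i$ in state $\theta$.

Freeze the edge costs at $c_e^\theta(g_e^\theta)$. By first-order optimality, $(\beta_i,y^i)$ minimizes the expected cost of commodity $i$ under the frozen costs. Comparing with $\beta_i=1$ and a single path gives \eqref{eq:ob}, so the scheme is exactly obedient. Comparing with $\beta_i=0$ gives
\begin{equation}\label{eq:vi}
\sum_{\theta,e}\lambda(\theta)\,(y_e^i-\beta_if_e^{i,\theta})\,c_e^\theta(g_e^\theta)\le0 .
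\end{equation}

\noindent{\bf Step 3: The cost.} Form a gadget with one link for each pair $(\theta,e)$. Its cost function is $\lambda(\theta)c_e^\theta$. With probability $w_e^\theta(\ell)$, let $F=\ell$ and $X=\sum_i\beta_ix_e^{i,\theta}(\ell)/w_e^\theta(\ell)$. Let $y=\sum_iy_e^i$ and $z=\sum_i(1-\beta_i)f_e^{i,\theta}$. The linear program guarantees that $X\le F$ and $z\le\Ex[F-X]$.

For this gadget, $A$ is the cost of our scheme, $B=L$, and $I\le0$ by \eqref{eq:vi}. To bound $O$, multiply \eqref{eq:lpob} by $\beta_i$, use $\beta_id_i\operatorname{dist}_i(\tau)\le\sum_ey_e^i\tau_e$, and sum over $i$. This gives
\[
O\le\sum_{\theta,e,\ell}\lambda(\theta)\,w_e^\theta(\ell)\,\ell\,\big(c_e^\theta(\ell)-c_e^\theta(\ell^-)\big)\le p\eta L+\eta V,
\]
because $c(\ell^-)\ge(1-p\eta)\,c(\ell)$ for $\ell\neq\ell_0$. By Fact \ref{fact:dual}, $A\le\rho_pL+\kappa\eta(pL+V)$. By \eqref{eq:L}, this is at most $(\rho_p+\epsilon)V$ when $\eta$ is small enough in terms of $p$ and $\epsilon$. \qed

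\subsection{Tightness of the Upper Bound: The Construction}

We use two known results. The first is the multi-prover system of Feige \cite[Section 2.3]{Feige}.

\begin{fact}\label{fact:feige}
For every $n\ge2$ there are finite sets $\mathcal A,\Sigma$ and a polynomial-time reduction with the following output on a 3SAT formula: a set $\mathcal R$ of seeds and, for each prover $h\in[n]$ and seed $r$, a question $q_h(r)$ and a map $\pi_{h,r}:\mathcal A\to\Sigma$. A strategy $a_h$ maps the questions of prover $h$ to $\mathcal A$, and its \emph{projection} on $r$ is $\pi_{h,r}(a_h(q_h(r)))$.
\begin{itemize}
\item If the formula is satisfiable, there are strategies whose $n$ projections agree on every seed.
\item Otherwise, any strategies of two distinct provers have equal projections on at most a $1/n$ fraction of the seeds.
\end{itemize}
\end{fact}

The second is due to Fortune, Hopcroft and Wyllie \cite{FHW}.

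\begin{fact}\label{fact:fhw}
From a 3SAT formula one can construct in polynomial time a directed graph $\Gamma$ with distinct vertices $b_1,b_1',b_2,b_2'$, which has vertex-disjoint paths $b_1\to b_1'$ and $b_2\to b_2'$ if and only if the formula is satisfiable.
\end{fact}

Fix $\rho<\rho_p$. By Fact \ref{fact:dual} there is a rational gadget with links $(c_j,F_j,X_j,y_j,z_j)$, $j\in[J]$, such that $O<0$, $I<0$ and $A>\rho B$. We may assume that all its random variables are functions on one finite set $\Omega$ with the uniform distribution. Split
\[
F_j=X_j+Z_j+W_j,
\]
where $Z_j$ is the multiple of $F_j-X_j$ with mean $z_j$, so that $W_j\ge0$. Let $\Lambda$ be a positive integer bounding all $F_j$ and $y_j$. Choose a finite set $\mathcal U\subset[0,\Lambda)$ such that a uniform $u\in\mathcal U$ has $\Pr[u<v]=v/\Lambda$ for every value $v$ of $X_j$, $Z_j$ or $y_j$.

The network will have \emph{followers}, who supply $X_j$ and may opt out, and \emph{leaders}, who supply $Z_j$ and obey the sender as in Stackelberg routing \cite{R04}. \emph{Padding} commodities will supply $W_j$. A satisfying assignment lets the sender reproduce the joint distribution of these loads across the edges. Without one, the leaders' load is nearly constant on the edges of each type $j$, and the followers leave.

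Apply both facts to the same formula, with $n$ a large constant. Let $K=|\mathcal A|+1$. We use $H=2nK$ \emph{directions}: for each prover, $K$ follower directions and $K$ leader directions. For a direction $h$, we write $q_h$ and $\pi_{h,r}$ for the maps of its prover.

\vspace{3mm}
\noindent{\bf Descriptions.} A \emph{description} consists of a seed $r$, a type $j\in[J]$, a map $\omega:\Sigma\to\Omega$, and a pair $(a_h,u_h)\in(\mathcal A\cup\{\bot\})\times\mathcal U$ for every direction $h$. Direction $h$ is \emph{active} in the description if $u_h$ is smaller than the entry of the following table.
\[
\begin{array}{c|cc}
 & a_h\in\mathcal A & a_h=\bot\\\hline
\text{follower direction} & X_j\big(\omega(\pi_{h,r}(a_h))\big) & y_j\\
\text{leader direction} & Z_j\big(\omega(\pi_{h,r}(a_h))\big) & 0
\end{array}
\]
Let $N$ be the least prime that exceeds both $nK^2$ and the number of descriptions. Identify the descriptions with distinct elements of the field $\mathbb F_N$.

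\vspace{3mm}
\noindent{\bf Resources.} Consider the grid of points $v=(v_1,\dots,v_H)$ with $v_h=(\xi_h,\zeta_h)\in\mathbb F_N^4\times\mathbb F_N$, and fix a total order on each coordinate. Let
\[
\operatorname{hash}(v)=\sum_{h<h'}\langle\xi_h,\xi_{h'}\rangle+\sum_h\zeta_h .
\]
If $\operatorname{hash}(v)$ is a description of type $j$, place a \emph{resource} at $v$. This is an edge with two new endpoints and cost $c_j$ in both states. A \emph{line} in direction $h$ is obtained by fixing all coordinates except $v_h$. Because of the term $\zeta_h$, every description occurs exactly $N^4$ times on every line. In particular, all types have the same number $T$ of resources.

\vspace{3mm}
\noindent{\bf Commodities.} There are two equally likely states. A \emph{gate} is a pair of parallel edges with constant costs $(0,M)$ in the first state and $(M,0)$ in the second. We take $M$ larger than twice the sum of the costs of all resources at the total demand. All edges other than resources and gates cost zero.

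For each line, say in direction $h$, and each question $q$ of its prover, create a commodity of demand $d=\Lambda/n$ with its own source, sink and gate. It has a \emph{lane} for each $a\in\mathcal A$, which starts by passing through the gate. A follower commodity also has an \emph{exit lane} $a=\bot$, which avoids the gate. Lane $a$ visits, in increasing order, those resources of the line for which
\[
q_h(r)=q,\qquad a_h=a,\qquad\text{and $h$ is active},
\]
and then goes to the sink. Each lane has its own connecting edges.

Unless all $W_j$ vanish, we also give each resource $e$ a padding commodity of demand $\Lambda$, with its own source, sink, gate and copy of $\Gamma$. Its source leads to its gate, and the gate leads both to its sink and to $b_1$. We add edges from $b_1'$ to the tail of $e$, from the head of $e$ to $b_2$, and from $b_2'$ to the sink.

The network has polynomial size, since $H$ is a constant.

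\begin{lemma}\label{lem:routes}
The only paths of a follower or leader commodity are its lanes. A padding commodity can use no resource other than its own, and it can use its own if and only if the formula is satisfiable.
\end{lemma}
\begin{proof}
A simple path that enters a copy of $\Gamma$ from the head of $e$ has already visited the tail of $e$. It can therefore only continue to the corresponding padding sink. So no commodity uses the copy of another. A padding path that leaves its copy through $b_1'$ must cross $e$ and return at once through $b_2$. The second claim now follows from Fact \ref{fact:fhw}.

Along any other path, the grid coordinates of the resources never decrease. The first and last resources lie on the commodity's line, so all of them do. A connecting edge between two resources of that line belongs to a lane of that line, and each resource lies on at most one lane of that line. The path therefore never changes lanes.
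\end{proof}

\subsection{Tightness of the Upper Bound: The Analysis}

In this subsection the gadget is fixed, and $o(1)$ refers to $n\to\infty$, uniformly over formulas and schemes. We use the following consequence of the standard moment bounds for binomials. For $0\le v\le\Lambda$,
\begin{equation}\label{eq:bin}
d\cdot\operatorname{Bin}\!\Big(nK,\frac{v}{K\Lambda}\Big)\text{ has mean $v$, and each fixed absolute central moment is $o(1)$}.
\end{equation}
This is uniform in $K$, because the binomial has mean at most $n$ and $d=\Lambda/n$.

\begin{lemma}\label{lem:yes}
If the formula is satisfiable and $n$ is large, then $V\le(B+o(1))\,T$.
\end{lemma}
\begin{proof}
Take strategies with a common projection $\sigma_r$ on each seed $r$. Send every commodity through the free edge of its gate. Send each follower and leader commodity along the lane given by its prover's answer. Let each padding commodity put $W_j(\omega(\sigma_r))$ on its resource and send the rest directly to its sink.

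The load of a resource now depends only on its description. Draw a uniform description and condition on $(r,j,\omega)$. The follower and leader loads have the form \eqref{eq:bin}, with means $X_j(\omega(\sigma_r))$ and $Z_j(\omega(\sigma_r))$. So the total load is within $o(1)$ of $F_j(\omega(\sigma_r))$ in every fixed moment. This remains true after conditioning on one pair $(a_h,u_h)$, which affects the load by at most $d$. Since $\omega(\sigma_r)$ is uniform on $\Omega$, the total cost is $(B+o(1))\,T$.

A fixed path through a gate has expected cost at least $M/2$, which exceeds every recommended cost. The only other deviation is a follower's exit lane. Consider a follower commodity whose line contains $n_q$ resources with $q_h(r)=q$. Its recommended lane and its exit lane cost, respectively,
\[
\frac{n_q}{JK\Lambda}\Big(\sum_j\Ex[X_jc_j(F_j)]+o(1)\Big)\qquad\text{and}\qquad\frac{n_q}{JK\Lambda}\Big(\sum_jy_j\,\Ex[c_j(F_j)]+o(1)\Big).
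\]
The first is smaller for large $n$, because $O<0$. So the scheme is obedient.
\end{proof}

Let $\Ex_j$ denote the average over resources of type $j$. Given a flow, let $\widehat X$ and $\widehat Z$ be the follower and leader loads of a resource. Here $\widehat X$ includes the flow on exit lanes.

\begin{lemma}\label{lem:moments}
For every flow there is a $t\in[0,1]$ such that, for all $j$,
\[
\Ex_j\widehat X=t\,x_j+(1-t)\,y_j\qquad\text{and}\qquad\Ex_j\widehat Z=z_j .
\]
If the formula is unsatisfiable, then also $\Ex_j(\widehat Z-z_j)^2\le4\Lambda^2/n$.
\end{lemma}
\begin{proof}
Descriptions are uniform on each line, and $d/(K\Lambda)=1/(nK)$. So the commodities of a leader line put average load $z_j/(nK)$ on its resources of type $j$. For a follower line the average is $(t'x_j+(1-t')y_j)/(nK)$. Here $t'$ is the fraction of the commodity with question $q_h(r)$ that does not exit, averaged over $r$, and it does not depend on $j$. Averaging over lines and summing over directions proves the first claim.

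For the second, write $\widehat Z=\sum_h\widehat Z_h$ as a sum over leader directions, with $0\le\widehat Z_h\le d$. Fix two such directions $h\ne h'$, and fix all coordinates other than $v_h$ and $v_{h'}$. The hash is then $\langle\xi_h,\xi_{h'}\rangle$ plus a function of $v_h$ plus a function of $v_{h'}$. For a non-trivial additive character $\chi$ of $\mathbb F_N$, the $N^4\times N^4$ matrix $\chi(\langle\xi,\xi'\rangle)$ has orthogonal rows, so its operator norm is $N^2$. Expanding an indicator in characters gives the usual inner-product bound (cf.\ \cite{CG}): for every description $\delta$ and all functions $\phi,\psi$ with values in $[0,d]$,
\begin{equation}\label{eq:mix}
\Big|\,\Ex\big[\phi(v_{h'})\,\psi(v_h)\,\mathbf 1[\operatorname{hash}(v)=\delta]\big]-\tfrac1N\,\Ex\phi\;\Ex\psi\,\Big|\le d^2/N^2 .
\end{equation}

For a fixed description, $\widehat Z_h$ depends only on the line in direction $h$, hence only on $v_{h'}$. Likewise $\widehat Z_{h'}$ depends only on $v_h$. Sum \eqref{eq:mix} over the descriptions of type $j$, divide by the probability of that type, and average over the fixed coordinates. It follows that $\Ex_j[\widehat Z_h\widehat Z_{h'}]$ is within $d^2/N$ of its value in an ideal experiment, where a uniform description of type $j$ is drawn independently of the two lines.

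In that experiment, fix the two lines. On each line, the distribution of every commodity over its lanes is a randomized strategy for the corresponding prover. Let $\sigma,\sigma'$ be the projections of these strategies on a uniform seed, with the answers drawn independently. Averaging over $(a_h,u_h)$ and $(a_{h'},u_{h'})$ shows that the ideal value is
\[
(nK)^{-2}\;\Ex\big[Z_j(\omega(\sigma))\,Z_j(\omega(\sigma'))\big]\le(nK)^{-2}\big(z_j^2+\Lambda^2\Pr[\sigma=\sigma']\big).
\]
If $h$ and $h'$ belong to different provers, then $\Pr[\sigma=\sigma']\le1/n$ by Fact \ref{fact:feige}. At most a $1/n$ fraction of the $(nK)^2$ ordered pairs share a prover. The diagonal terms contribute $\sum_h\Ex_j\widehat Z_h^2\le dz_j\le\Lambda^2/n$. The errors from \eqref{eq:mix} total at most $(nKd)^2/N\le\Lambda^2/n$. Altogether, $\Ex_j\widehat Z^2\le z_j^2+4\Lambda^2/n$.
\end{proof}

\begin{lemma}\label{lem:no}
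If the formula is unsatisfiable, then $V\ge(A-o(1))\,T$.
\end{lemma}
\begin{proof}
It suffices to consider an ex-ante private scheme of cost at most $AT$. Let $\Ex_j$ now also average over the state and the flow. Lemma \ref{lem:moments} still holds, with $t$ replaced by its mean. By Lemma \ref{lem:routes}, the load of a resource is $\widehat X+\widehat Z$.

Let $Y$ be the load that the followers would put on a resource if all of them exited. On type $j$ it has the form \eqref{eq:bin} with mean $y_j$. Sum the followers' obedience constraints for their exit lanes, and drop the gate costs. This gives
\begin{equation}\label{eq:sumob}
\sum_j\Ex_j\big[(\widehat X-Y)\,c_j(\widehat X+\widehat Z)\big]\le0 .
\end{equation}
We claim that the $j$-th term is at least $t\,(x_j-y_j)\,c_j(g_j)-o(1)$.

If $c_j$ is constant, this is immediate from Lemma \ref{lem:moments}. Suppose that $c_j$ has degree $k\ge1$, and omit the subscript $j$ from $c_j,y_j,z_j,g_j$. The bound on the scheme's cost implies that $\Ex_j(\widehat X+\widehat Z)^{k+1}$ is bounded by a constant depending only on the gadget. By H\"older's inequality and \eqref{eq:bin}, replacing $Y$ with $y$ changes the term by $o(1)$. Since $c$ is non-decreasing,
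\begin{align*}
(\widehat X-y)\,c(\widehat X+\widehat Z)&\ge(\widehat X-y)\,c(y+\widehat Z)\\
&\ge(\widehat X-y)\,c(g)-\widehat X\,\big(c(g)-c(y+\widehat Z)\big)^+-y\,\big|c(y+\widehat Z)-c(g)\big| .
\end{align*}
By Lemma \ref{lem:moments}, $\widehat Z\to z$ in probability. In the middle term, $\widehat X$ has bounded second moment, and the other factor is bounded and tends to $0$ in probability. For the last term, $\widehat Z$ has bounded $(k+1)$-st moment, so $\widehat Z\to z$ in $L^k$. Both terms thus have mean $o(1)$. The first term has mean $t\,(x_j-y_j)\,c_j(g_j)$, which proves the claim.

Now \eqref{eq:sumob} gives $-tI\le o(1)$. Since $I<0$, we get $t=o(1)$. The mean load on type $j$ is therefore $g_j+o(1)$. By Jensen's inequality, the cost is at least $\big(\sum_jg_jc_j(g_j)-o(1)\big)T=(A-o(1))\,T$.
\end{proof}

Since $A>\rho B$, Lemmas \ref{lem:yes} and \ref{lem:no} give a gap larger than $\rho$ for a large constant $n$.

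For $p=1$, the extremal gadget in Section \ref{sec:affine} has $z=\Ex[F-X]$ on every link. So does the link appended in Fact \ref{fact:dual}, and the rational perturbation can preserve these equalities. Then all $W_j$ vanish, there is no padding, and the network is acyclic. This completes the proof of Theorem \ref{thm:main}. \qed

\section{The Opt-Out Ratio versus the Price of Anarchy}

\begin{thm}\label{thm:value}
For affine costs,
\[
\rho_1=\max_{0\le m\le1/2}\ \frac{(1+m)^2(1-4m^2)}{1+m-3m^2-4m^3}=1.1751\ldots
\]
For every $p\ge1$ we have $\rho_p<\PoA_p$. Moreover, $\rho_p/\PoA_p\to1/2$ as $p\to\infty$.
\end{thm}

The three subsections prove these three statements.

\subsection{Affine Costs}\label{sec:affine}

Let $S(D)=4D^2/(1-4D)$, which is convex and increasing on $[0,1/4)$. For $m<1/2$, the function in the theorem equals
\[
R(m)=\frac{(1+m)^2}{1+m+m^2+S(m^2)} .
\]
Let $\rho$ be its maximum, attained at $m_*$ (numerically, $m_*\approx0.279$). We have $R(1/4)=75/64$ and $R(m)\le1+m/(1+m+m^2)$. Hence $75/64\le\rho<4/3$ and $1/5<m_*<1/2$.

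\vspace{3mm}
\noindent{\bf Lower bound.} The gadget is a version of Pigou's example. Let $m=m_*$ and $\gamma=2m^2/(1-2m^2)$. The first link has $c(u)=u$ and
\[
F=\frac1{1\pm\gamma}\ \text{ with probability }\ \frac{1\pm\gamma}2,\qquad X=F\cdot\mathbf 1[F<1],\qquad y=\tfrac12+m,\qquad z=\tfrac12 .
\]
Then $f=1$, $x=1/2$, $\Ex[XF]=1/2-m^2$ and $\Ex F^2=1+S(m^2)$. The second link has constant cost $1+m$, with $F=X=m$ and $y=z=0$. Adding up gives $O=I=0$ and $A/B=R(m)$. So $\rho_1\ge\rho$.

\vspace{3mm}
\noindent{\bf Upper bound.} The function $Q(D)=1-\rho+(2-\rho)\sqrt D-(\rho-1)D$ is concave on $[0,\infty)$. By the definition of $\rho$, it lies below $\rho S$ on $[0,1/4)$ and touches it at $m_*^2$. Let $\kappa>0$ be the slope of the common tangent. Then
\begin{equation}\label{eq:tan}
Q(D')-\kappa D'\le\rho S(D)-\kappa D\qquad\text{for all $D'\ge0$ and $0\le D<1/4$}.
\end{equation}
Our bounds on $\rho$ and $m_*$ give $\kappa=(2-\rho)/(2m_*)-(\rho-1)<2$.

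It suffices to show that $\Psi=A-\rho B-(\rho+\kappa)I-\kappa O\le0$ for every link. For $c=1$ this follows from \eqref{eq:const}. Let $c(u)=u$. If $f=0$, then $\Psi=(1-\rho-\kappa)y^2\le0$. Otherwise, scale all loads so that $f=1$.

Put $D=\Ex[F(1-F)^+]$ and $v=\operatorname{Var}F$. By Cauchy--Schwarz,
\[
2D+v=\Ex\big[F\,|1-F|\big]\le\sqrt{(1+v)\,v}.
\]
Squaring gives $4D^2\le v(1-4D)$, so $D<1/4$ and $v\ge S(D)$. Now put $m=y-x$. Then $-O=m+\Ex[X(1-F)]\le m+D$, and therefore
\[
\Psi\le g^2-(\rho+\kappa)\,mg+\kappa(m+D)-\rho\,(1+S(D)).
\]
The right side is convex in $g$, and $g=m+x+z$ lies in $[\max(m,0),\,1+m]$. We check the endpoints.
\begin{enumerate}
\item At $g=1+m$ it is at most $[Q(m^2)-\kappa m^2]-[\rho S(D)-\kappa D]$, which is non-positive by \eqref{eq:tan}.
\item At $g=m\ge0$ it is at most $\kappa(m-m^2)+\kappa/4-\rho\le\kappa/2-\rho<0$.
\item At $g=0$ with $m\le0$ it is at most $\kappa/4-\rho<0$.
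\end{enumerate}
Hence $\rho_1=\rho$. \qed

\subsection{Strict Separation for Every Degree}

Consider links with $c(u)=u^k$, where $1\le k\le p$. If $A+B=0$, all four quantities vanish. Otherwise, scale the loads so that $A+B=1$. Then $f,g,x,y,O,I$ are bounded. Let $\Delta=\PoA_p(B+I)-A\ge0$.

Take any sequence of such links with $\Delta\to0$, and pass to a subsequence on which $f,g,x,y$ converge. Each term of \eqref{eq:dec} tends to $0$.
\begin{itemize}
\item For $u,f\ge0$ we have $u^{k+1}\ge f^{k+1}+(k+1)f^k(u-f)+|u-f|^{k+1}$. So the first term gives $\Ex|F-f|^{k+1}\to0$, and $f^{k+1}+g^{k+1}=1$ in the limit.
\item The third term then forces $f<g$ in the limit.
\item The second term then forces $y-x=g-f$ in the limit.
\end{itemize}
By H\"older's inequality, $I+O\to(g-f)(g^k-f^k)>0$.

It follows that there is a $\gamma>0$ such that every normalized link has $\Delta\ge\gamma$ or $I+O\ge\gamma$. Since $I+O$ is bounded, for a small $\kappa>0$ the quantity $\Delta+\kappa(I+O)$ is bounded away from zero. Since $B+I$ is bounded, for a small $\eta>0$ we get
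\[
A\le(\PoA_p-\eta)(B+I)+\kappa(I+O).
\]
One pair $(\kappa,\eta)$ works for all $1\le k\le p$. By \eqref{eq:const}, it also works for $k=0$ if $\eta\le\PoA_p-1$. Summing over an admissible gadget gives $\rho_p\le\PoA_p-\eta$. \qed

\subsection{Large Degrees}

\noindent{\bf Lower bound.} Fix $\gamma>1$, and write $L_p=(\ln p)/p$. The first link has $c(u)=u^p$. With probability $1/\ln p$, let $F^p=\gamma(\ln p)^2/p$ and $X=0$. Otherwise let $F^p=1/p$ and $X=F$. Put $z=f-x$ and $y=1-z$, so that $g=1$. The second link has $c=1$, $F=X=m$ and $y=z=0$, where $m=1-f$ is computed on the first link.

On the first link, both values of $F$ are $1-(1+o(1))L_p$. So $m=(1+o(1))L_p$, and that link has $y=1-o(1)$ and $\Ex F^p=(\gamma+o(1))L_p$. For the gadget we obtain
\[
A=1,\qquad I=0,\qquad O=(1-\gamma+o(1))L_p,\qquad B=(1+\gamma+o(1))L_p .
\]
It is admissible for large $p$. Letting $\gamma\to1$ gives $\rho_p\ge(1/2-o(1))/L_p$.

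\vspace{3mm}
\noindent{\bf Upper bound.} We show that every link satisfies
\begin{equation}\label{eq:half}
B+2I+O\ge(2-o(1))\,L_p\,A .
\end{equation}
Summing over an admissible gadget then gives $\rho_p\le(1/2+o(1))/L_p$.

For $c=1$, use \eqref{eq:const}. Let $c(u)=u^k$ with $1\le k\le p$. If $g=0$, then $A=I=0$ and $B,O\ge0$. Otherwise scale so that $g=1$. Then $A=1$, $y\le1$ and $y-x\ge1-f$. For any $\delta\in[0,1]$ it follows that
\[
B+2I+O\ge\Ex\big[(y-X)(\delta-F^k)+(2-\delta)(1-F)+F^{k+1}\big].
\]
Minimizing pointwise over $X\in[0,F]$ gives $B+2I+O\ge\Ex\,\phi(F)$, where
\[
\phi(u)=\psi(u)+(1-y)(u^k-\delta)+u\min(\delta,u^k),\qquad\psi(u)=(1-u)(2-u^k).
\]
Note that $\psi\ge-1/(4k)$ everywhere, because $-\psi(1+s)\le s(1-ks)$ for $s\ge0$.

For any $k$ we may take $\delta=1/(k+1)$. If $u^k\ge\delta$, then $\phi(u)\ge\psi(u)+\delta u\ge\delta-1/(4k)\ge\delta/2$. If $u^k<\delta$, then $\phi(u)\ge2-2(u-u^{k+1})-\delta\ge\delta$, since $u-u^{k+1}\le k/(k+1)$. Hence
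\begin{equation}\label{eq:smallk}
B+2I+O\ge\frac1{2(k+1)} .
\end{equation}

For large $k$, take $\delta=0$ if $1-y\ge1/\ln k$, and $\delta=3L_k$ otherwise. In both cases $(1-y)\delta\le3/k=o(L_k)$. Fix $\epsilon\in(0,1)$.
\begin{itemize}
\item If $u\le1-(1-\epsilon)L_k$, then $u^k=o(1)$. So $\phi(u)\ge\psi(u)-3/k\ge(2-2\epsilon-o(1))L_k$.
\item Otherwise $u^k\ge(1-o(1))k^{\epsilon-1}$. For either choice of $\delta$, this makes $(1-y)u^k+u\min(\delta,u^k)$ at least $(3-o(1))L_k$. So $\phi(u)\ge(3-o(1))L_k$.
\end{itemize}
Thus $B+2I+O\ge(2-3\epsilon)L_k\ge(2-3\epsilon)L_p$ for small $\epsilon$ and all $k_0(\epsilon)\le k\le p$. The finitely many smaller $k$ are covered by \eqref{eq:smallk} once $p$ is large. This proves \eqref{eq:half}, and with it Theorem \ref{thm:value}. \qed

\section{Discussions and Future Work}

The \PoA{} guarantee for full information compares it with the social optimum, and so ignores the obedience of the optimal scheme. For ex-ante signaling with polynomial costs, an efficient algorithm can exploit that obedience, and the opt-out ratio measures exactly how far. Since our scheme is independent, we also obtain a descriptive bound. In these games, correlating recommendations given the state reduces the optimal ex-ante cost by a factor of at most $\rho_p$.

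Our scheme is obedient only in the ex-ante sense. It gives no approximation algorithm within the classes \texttt{Pub} or \texttt{Pri}, although it costs at most $\rho_p+\epsilon$ times their optima. Our reduction uses many commodities and long paths, and we do not know the threshold for a single commodity or for parallel links. It would also be useful to have a one-variable formula for $\rho_p$ when $p\ge2$, in particular for the quartic costs used in transportation models.

\end{document}
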